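# Non-Exchangeable Mean Field Markov Decision Processes with common noise: sharp propagation of chaos without regularity in the label

Claude

*Autonomous unpublished manuscript*

**Abstract.** We compare a discounted Markov decision process with $N$ heterogeneous agents and common noise to its non-exchangeable mean field counterpart. Mekkaoui and Pham obtained a polynomial rate when the limiting coefficients are Lipschitz in the agent's label. We remove that hypothesis. For coefficients that are Lipschitz in the state, action and measure, on compact finite-dimensional spaces, the values differ by at most $C\beta^{\log N/(\log\log N+C)}$, plus a term measuring the discrepancy between the coefficients of the two models. Here $\beta$ is the discount factor. Examples with unit Lipschitz constants show that this rate is optimal in the worst case, including the leading constant in the exponent.

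Polynomial rates survive without label regularity for one of the two inequalities, for decentralized controls, and when the common noise is absent or takes sufficiently few values. For Lipschitz labels, we remove the action space from the upper bound on the $N$-agent value.

## 1 Introduction

Mean field control replaces a large cooperative population by a single controlled law. For exchangeable agents in discrete time with common noise, Motte and Pham [10, 11] established the Bellman equation and a rate $M_N^\gamma$ for the value functions. Here $M_N$ is the mean Wasserstein error of an empirical measure and $\gamma\in(0,1]$ is explicit. In continuous time, Munoz [12] recently found the optimal rate for exchangeable diffusions with Lipschitz costs.

Mekkaoui and Pham [9] introduced Conditional Non-Exchangeable Mean Field MDPs (CNEMF-MDPs), in which each agent carries a label $u\in I=[0,1]$. Their Theorem 3.3 states that

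$$|V_N(\boldsymbol x)-\hat V(\mu_N^\lambda[\boldsymbol x])|\le C\big(M_N^\gamma+\epsilon_N^f+(\epsilon_N^F)^\gamma\big).\tag{1.1}$$

In this bound $M_N$ refers to the label-state-action space, and $\epsilon_N^f,\epsilon_N^F$ compare the coefficients of the two models. The limiting coefficients must be Lipschitz in $u$, and the interaction must be Lipschitz for a Wasserstein distance that moves labels. Agents with nearby labels are thus almost interchangeable. This leaves out populations with unrelated individual dynamics, as well as general weighted graphs.

Full heterogeneity is better understood for weakly coupled MDPs, where Zhang, Hong and Wang [16] obtain an $O(N^{-1/2})$ optimality gap. Their model has finite state and action spaces, an average reward and no common noise.

**Our work and contributions.** We let every agent have its own dynamics, reward and view of the population. The coefficients are Lipschitz in the state, action and measure, and the spaces are compact and finite-dimensional. Up to the discrepancy between coefficients, we prove the following.

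- The values differ by at most $C\beta^{\log N/(\log\log N+C)}$, with no regularity in the label. For every large $N$, there is a model with unit Lipschitz constants in which they differ by at least $\beta^{(1+o(1))\log N/\log\log N}$.
- The loss of a polynomial rate requires both centralized information and a rich common noise. Decentralized controls always achieve a polynomial rate. So do centralized controls when the common noise is absent or takes few values. For the interactions of [9] in total dimension at least three, the exponent is that of (1.1).
- When the limiting coefficients are Lipschitz in all their variables, the upper bound on $V_N-\hat V$ involves only the label-state space.

Comparing Bellman operators is the strategy of [9, 11]. There it rests on Wasserstein regularity of the mean field value across labels, which is unavailable here. We instead control that value by a class of single-agent value functions, in the spirit of Lagrangian relaxation [1]. We then show that each time step multiplies the metric entropy of this class by at most $C\log N$.

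This entropy estimate combines Maurey's sampling method [13] with chaining, as in the theory of convex hulls [4]. Multilevel sampling of Bellman equations is used for numerical purposes in [2]. Our lower bound adapts the tree hashing of Wegman and Carter [15].

**Outline of the paper.** Section 2 defines the models, Section 3 states the results, and Section 4 proves them. Appendix A contains the sampling and entropy estimates. Appendix B treats the finite-horizon Bellman equations.

**Notations.**

- We take $N\ge3$ and write $[N]=\{1,\dots,N\}$ and $I_i=(\frac{i-1}N,\frac iN]$. We set $\iota(u)=i$ on $I_i$ and $\iota(0)=1$.
- Products carry the sum metric, and $\mathcal W$ is the 1-Wasserstein distance. The symbol $\mathcal P_\lambda$ denotes laws whose first marginal is uniform on $I$.
- We put $\mu_N^\lambda[\boldsymbol x]=du\,\delta_{x^{\iota(u)}}$, and define $\mu_N^\lambda[\boldsymbol x,\boldsymbol a]$ likewise.
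- $M_N(\mathcal Y)$ is the supremum over $m\in\mathcal P(\mathcal Y)$ of the expected $\mathcal W$-distance between $m$ and the empirical measure of $N$ independent samples from $m$.
- $H(\mathcal F,s)$ is the logarithm of the least number of closed $s$-balls, centered in $\mathcal F$, that cover $\mathcal F$. We set
$$[\mathcal F]_q=\sup_{s>0}s\,H(\mathcal F,s)^{1/q}.$$
Passing to a subset at most doubles this quantity. Classes of functions carry the supremum norm.

## 2 Problem formulation and assumptions

### 2.1 The $N$-agent formulation

Let $\mathcal X$, $A$ and $\Theta$ be compact metric spaces of states, actions and marks. Put $\mathcal Z=\Theta\times\mathcal X\times A$, $\Delta=\max(1,\operatorname{diam}\mathcal Z)$ and $M_N=M_N(\mathcal Z)$. Agent $i$ attaches an arbitrary mark $\theta_{ij}\in\Theta$ to agent $j$. Starting from $\boldsymbol x\in\mathcal X^N$, the states follow

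$$X^i_{t+1}=F_i(X^i_t,\alpha^i_t,m^i_t,\epsilon^i_{t+1},\epsilon^0_{t+1}),\qquad m^i_t=\frac1N\sum_{j=1}^N\delta_{(\theta_{ij},X^j_t,\alpha^j_t)}.$$

The idiosyncratic noises $\epsilon_t^i$ are i.i.d. in a measurable space $E$. The common noises $\epsilon^0_t$ are i.i.d. in a measurable space $E^0$ and independent of them. Controls may depend on all noises up to the present time, and on further independent uniform variables $Z^1,\dots,Z^N$. For $\beta\in(0,1)$, set

$$V_N^{\boldsymbol\alpha}(\boldsymbol x)=\frac1N\sum_{i}\mathbb E\sum_{t\ge0}\beta^tf_i(X^i_t,\alpha^i_t,m^i_t),\qquad V_N=\sup_{\boldsymbol\alpha}V_N^{\boldsymbol\alpha}.$$

A control is *decentralized* if $\alpha^i_t$ depends only on $Z^i$ and $(\epsilon^i_s,\epsilon^0_s)_{s\le t}$. The supremum over such controls is $V_N^{\rm dec}$.

The model of [9] is the case $\Theta=I$, $\theta_{ij}=j/N$, $F_i=F_N(i/N,\cdot)$, $f_i=f_N(i/N,\cdot)$. Taking for $(\theta_{ij})$ any matrix with entries in $[0,1]$ gives interactions on an arbitrary weighted graph.

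### 2.2 The label-state formulation

We use the weak formulation of [9]. Let $F$ and $f$ be measurable, with $f$ bounded. Let $U,Z$ be independent uniform variables, independent of the noises. A control $\alpha_t$ is a measurable function of $(U,Z,(\epsilon_s,\epsilon^0_s)_{s\le t})$. The state follows

$$X_0=x^{\iota(U)},\qquad X_{t+1}=F(U,X_t,\alpha_t,\mu_t,\epsilon_{t+1},\epsilon^0_{t+1}),$$

where $\mu_t$ is the law of $(U,X_t,\alpha_t)$ given the common noise. Set

$$\hat V^\alpha=\mathbb E\sum_{t\ge0}\beta^tf(U,X_t,\alpha_t,\mu_t),\qquad \hat V(\mu_N^\lambda[\boldsymbol x])=\sup_\alpha\hat V^\alpha.$$

Each $N$-agent model defines a *step model* of this form. Let $\mu^{[i]}$ be the image of $\mu$ under $(v,x,a)\mapsto(\theta_{i\,\iota(v)},x,a)$. For $i=\iota(u)$, put

$$\bar F(u,x,a,\mu,e,e^0)=F_i(x,a,\mu^{[i]},e,e^0),\qquad \bar f(u,x,a,\mu)=f_i(x,a,\mu^{[i]}).$$

We denote the gain and value of the step model by $\bar V_N^\alpha$ and $\bar V_N(\boldsymbol x)$.

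### 2.3 Assumptions for quantitative propagation of chaos

**Assumption 2.1.** The maps $F_i,f_i$ are measurable. There are $L_F,L_f>0$ such that $|f_i|\le L_f$ and, for all $i$, $e^0$ and all arguments,

$$\mathbb E\,d\big(F_i(x,a,m,\epsilon_1,e^0),F_i(x',a',m',\epsilon_1,e^0)\big)\le L_F\,\varrho,\qquad |f_i(x,a,m)-f_i(x',a',m')|\le L_f\,\varrho,$$

where $\varrho=d(x,x')+d_A(a,a')+\mathcal W(m,m')$.

**Assumption 2.2.** There are $D>2$ and $C_{\mathcal Z}$ such that $\mathcal Z$ is covered by at most $C_{\mathcal Z}s^{-D}$ balls of radius $s$, for all $s\in(0,1]$.

Nothing relates the coefficients of different agents. We measure the discrepancy between the two models by

$$\begin{aligned}\epsilon_N^F&=\sup_\mu\int\mathbb E\,d\big(F(u,x,a,\mu,\epsilon_1,\epsilon_1^0),\bar F(u,x,a,\mu,\epsilon_1,\epsilon_1^0)\big)\,\mu(du,dx,da),\\ \epsilon_N^f&=\sup_\mu\int|f-\bar f|(u,x,a,\mu)\,\mu(du,dx,da),\end{aligned}\tag{2.1}$$

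where $\mu$ ranges over $\mathcal P_\lambda(I\times\mathcal X\times A)$. Finally, let

$$S_t=\sum_{k=0}^t(2L_F)^k,\qquad\omega(r)=\sum_{t\ge0}\beta^t\min(1,S_tr),\qquad\delta_N=\epsilon_N^f+\omega(\epsilon_N^F).$$

The function $\omega$ is nondecreasing and concave, with $\omega(0)=0$. Splitting its series at the first $t$ with $S_tr\ge1$ gives $\omega(r)\le Cr^\gamma$, where $\gamma=1$ if $2\beta L_F<1$ and $\gamma=|\log\beta|/\log(2L_F)$ if $2\beta L_F>1$. If $2\beta L_F=1$, it gives $\omega(r)\le Cr\log(1/r)$ for $r\le1/2$.

Constants $C$ depend only on $\beta,L_F,L_f,\Delta$ and, where these occur, on $D,C_{\mathcal Z},q,n_0$.

## 3 Main results

### 3.1 Propagation of chaos for value functions

Write $\mathcal E_N=V_N(\boldsymbol x)-\hat V(\mu_N^\lambda[\boldsymbol x])$.

**Theorem 3.1.** *Under Assumption 2.1, the following hold for all $N\ge3$ and $\boldsymbol x\in\mathcal X^N$.*

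*(a) One has $\mathcal E_N\ge-C(\omega(M_N)+\delta_N)$.*

*(b) Under Assumption 2.2,*
$$|\mathcal E_N|\le C\Big(\beta^{\frac{\log N}{\log\log N+C}}+\delta_N\Big).$$

*(c) Let Assumption 2.2 hold, and suppose the common noise takes $n_0$ values with $n_0^{1/D}<\max(1/\beta,2L_F)$. This includes the case $n_0=1$ of no common noise. If $\theta_{ij}$ does not depend on $i$, then*
$$|\mathcal E_N|\le C\big(\omega(N^{-1/D})+\delta_N\big).$$
*For arbitrary marks, this holds with $N^{-1/q}$ in place of $N^{-1/D}$, for every $q>D$.*

*(d) Let $\Theta=I$ and $\theta_{ij}=j/N$. Suppose that $F,f$ satisfy the bounds of Assumption 2.1 jointly in $(u,x,a,\mu)$, with $|u-u'|$ added to $\varrho$. Then*
$$-C\big(\omega(M_N)+\delta_N\big)\le\mathcal E_N\le C\big(\omega(M_N(I\times\mathcal X))+\delta_N\big),$$
*even if the suprema in (2.1) are restricted to the measures $\mu_N^\lambda[\boldsymbol x,\boldsymbol a]$.*

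**Remark 3.2.**

1. The restricted discrepancies in (d) agree with those of [9] up to $O(1/N)$. Thus (d) recovers (1.1) and strengthens its upper half, with two qualifications. We explicitly require $F,f$ to be Lipschitz in the action, a property used in the proof in [9]. We also have a logarithmic factor when $2\beta L_F=1$.
2. Suppose $\Theta=I$ and $\mathcal X,A$ are cubes of dimensions $d_1,d_2\ge1$. Then one may take $D=1+d_1+d_2$, and $M_N$ has order $N^{-1/D}$ [6]. So (c) gives the exponent of (1.1) with no regularity in the label.

### 3.2 Optimality of the general rate

**Theorem 3.3.** *Fix $\beta\in(0,1)$. Let $\mathcal X=[0,1]\times[-1,1]$, $A=\Theta=[0,1]$ and $\theta_{ij}=j/N$. For every large $N$, there are coefficients satisfying Assumption 2.1 with $L_F=L_f=1$ and $\delta_N=0$, and an initial state, such that*
$$\mathcal E_N\ge\beta^{(1+o(1))\frac{\log N}{\log\log N}}.$$
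*The dynamics do not depend on the measure. The reward is the same for all agents and depends on the measure only through one mean.*

**Remark 3.4.** On these spaces, for any fixed $L_F,L_f\ge1$, the supremum of $|\mathcal E_N|$ over models with $\delta_N=0$ is therefore $\beta^{(1+o(1))\log N/\log\log N}$. This is a worst-case statement, since the example depends on $N$. Its coefficients satisfy all the conditions of [9] except Lipschitz continuity in the label.

### 3.3 Approximate optimal policies

A mean field control $\alpha$ induces a decentralized control $\boldsymbol\alpha^N$. Agent $i$ generates from $Z^i$ a pair $(U^i,\tilde Z^i)$, uniform on $I_i\times[0,1]$. It then applies the maps defining $\alpha$ to $(U^i,\tilde Z^i,\epsilon^i,\epsilon^0)$. No continuity of these maps is needed.

**Theorem 3.5.** *Under Assumption 2.1,*
$$|V_N^{\rm dec}(\boldsymbol x)-\hat V(\mu_N^\lambda[\boldsymbol x])|\le C(\omega(M_N)+\delta_N).$$
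*If $\alpha$ is $\eta$-optimal for $\hat V(\mu_N^\lambda[\boldsymbol x])$, then*
$$V_N(\boldsymbol x)-V_N^{\boldsymbol\alpha^N}(\boldsymbol x)\le\eta+\mathcal E_N+C(\omega(M_N)+\delta_N).$$
*In the models of Theorem 3.3, every decentralized control falls short of $V_N$ by at least $\beta^{(1+o(1))\log N/\log\log N}$.*

## 4 Proof of main results

### 4.1 Proof of Theorem 3.1

#### 4.1.1 Preliminary couplings

If $\eta_0=0$, $0\le\eta_t\le\Delta$ and $\eta_{t+1}\le2L_F\eta_t+r$, then $\eta_t\le\min(\Delta,S_tr)$. Hence

$$\sum_t\beta^t\eta_t\le\Delta\,\omega(r).\tag{4.1}$$

**Lemma 4.1.** *For every mean field control $\alpha$,*
$$|\hat V^\alpha-\bar V_N^\alpha|\le C\delta_N,\qquad|V_N^{\boldsymbol\alpha^N}-\bar V_N^\alpha|\le C\omega(M_N).$$

*Proof.* Drive $X$ and the step state $\bar X$ by the same control and noises. Let $\mu_t,\bar\mu_t$ be the associated conditional laws, and set $\eta_t=\mathbb E\,d(X_t,\bar X_t)$. Then $\mathbb E\mathcal W(\mu_t^{[i]},\bar\mu_t^{[i]})\le\eta_t$ for each $i$.

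Given the past common noise, $(U,X_t,\alpha_t)$ has law $\mu_t$. So replacing $F$ by $\bar F$ at the arguments $(U,X_t,\alpha_t,\mu_t)$ costs at most $\epsilon_N^F$. Assumption 2.1 then gives $\eta_{t+1}\le\epsilon_N^F+2L_F\eta_t$. Similarly, the expected rewards at time $t$ differ by at most $\epsilon^f_N+2L_f\eta_t$. The first claim follows from (4.1).

For the second claim, let $\bar X^i$ be the step state generated by $(U^i,\tilde Z^i,\epsilon^i,\epsilon^0)$ and the flow $\bar\mu$. Set $\eta_t=\frac1N\sum_i\mathbb E\,d(X^i_t,\bar X^i_t)$. Given the common noise, the variables $(\theta_{ij},\bar X^j_t,\alpha_t^j)$, $j\in[N]$, are independent with average law $\bar\mu_t^{[i]}$. Lemma A.1 yields

$$\mathbb E\mathcal W(m_t^i,\bar\mu_t^{[i]})\le\eta_t+4M_N.$$

Thus $\eta_{t+1}\le L_F(2\eta_t+4M_N)$, and the expected average rewards differ by at most $L_f(2\eta_t+4M_N)$. Apply (4.1) again. ∎

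This proves (a), and also $|\hat V-\bar V_N|\le C\delta_N$. It remains to bound $V_N-\bar V_N$ from above.

#### 4.1.2 Comparing the Bellman recursions

A *profile* is an element $\nu$ of $\mathcal P(\mathcal X)^N$. Let $\Pi=\mathcal P(\mathcal X\times A)^N$, and let $\Pi(\nu)$ consist of the $\pi\in\Pi$ with state marginals $\nu$. Write

$$\delta_{\boldsymbol x}=(\delta_{x^i})_i,\qquad\langle\nu,v\rangle=\frac1N\sum_i\int v(i,\cdot)\,d\nu^i,\qquad\pi^{[i]}=\frac1N\sum_j\delta_{\theta_{ij}}\otimes\pi^j,$$

and define $\langle\pi,h\rangle$ in the same way. For $e\in E^0$, put

$$r^\pi(i,x,a)=f_i(x,a,\pi^{[i]}),\qquad P_e^\pi v(i,x,a)=\mathbb E\,v\big(i,F_i(x,a,\pi^{[i]},\epsilon_1,e)\big).$$

The profile $\pi'P_e^\pi$ is defined by $\langle\pi'P^\pi_e,v\rangle=\langle\pi',P_e^\pi v\rangle$. Starting from $\bar W_0=0$ and $W_0=0$, set

$$\bar W_{n+1}(\nu)=\max_{\pi\in\Pi(\nu)}G_n(\pi),\qquad G_n(\pi)=\langle\pi,r^\pi\rangle+\beta\,\mathbb E\bar W_n(\pi P^\pi_{\epsilon_1^0}),$$

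$$W_{n+1}(\boldsymbol x)=\max_{\boldsymbol a\in A^N}\big\{\langle\pi,r^\pi\rangle+\beta\,\mathbb EW_n(\boldsymbol X_1)\big\}.$$

In the last line, $\pi=(\delta_{(x^i,a^i)})_i$ and $\boldsymbol X_1$ is the next $N$-agent state from $(\boldsymbol x,\boldsymbol a)$. Define

$$K_0=0,\qquad\kappa_n=L_f+\beta L_FK_n,\qquad K_{n+1}=2\kappa_n.$$

By Lemma B.1, $\bar W_n$ is $K_n$-Lipschitz for the distance $\frac1N\sum_i\mathcal W(\nu^i,\nu'^i)$. By Lemma B.2, when the common noise is unrestricted, it suffices to bound $W_T(\boldsymbol x)-\bar W_T(\delta_{\boldsymbol x})$ uniformly over finitely valued common noises. We therefore assume that $\epsilon^0_1$ takes finitely many values $e$, with probabilities $\rho_e$.

Let $\mathcal L$ be the set of 1-Lipschitz functions on $\mathcal Z$ bounded by $\Delta$. Introduce the convex class

$$\Phi=\Big\{(j,x,a)\mapsto\frac1N\sum_i\phi_i(\theta_{ij},x,a):\ \phi_1,\dots,\phi_N\in\mathcal L\Big\}.$$

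Kantorovich duality gives

$$\mathsf d(\pi,\pi'):=\frac1N\sum_i\mathcal W(\pi^{[i]},\pi'^{[i]})=\sup_{\phi\in\Phi}\langle\pi-\pi',\phi\rangle.\tag{4.2}$$

Define classes of functions on $[N]\times\mathcal X$ by $\mathcal V_0=\{0\}$ and

$$\mathcal V_{n+1}=\Big\{\max_{a\in A}\Big(r^\pi+\kappa_n\phi+\beta\sum_e\rho_eP_e^\pi v_e\Big):\ \pi\in\Pi,\ \phi\in\Phi,\ v_e\in\mathcal V_n\Big\}.\tag{4.3}$$

By induction, each $v\in\mathcal V_n$ is $K_n$-Lipschitz in $x$ and bounded by $\Delta K_n/(1-\beta)$.

**Lemma 4.2.** *For all profiles $\nu,\nu'$,*
$$\bar W_n(\nu)-\bar W_n(\nu')\le\sup_{v\in\mathcal V_n}\langle\nu-\nu',v\rangle.$$

*Proof.* Call a family of functions *convex from below* if every convex combination of its members dominates some member pointwise. We show by induction that for each $\nu$ there is such a family $\mathcal S\subset\mathcal V_n+\mathbb R$ satisfying

$$\inf_{v\in\mathcal S}\langle\nu',v\rangle\le\bar W_n(\nu')\ \text{ for all }\nu',\quad\text{with equality at }\nu'=\nu.\tag{4.4}$$

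The lemma then follows by subtraction, since additive constants cancel.

For $n=0$, take $\mathcal S=\{0\}$. Assume the claim at step $n$. Let $\pi$ maximize $G_n$ on $\Pi(\nu)$, and let $\mathcal S_e$ be the family associated with $\bar W_n$ at $\pi P_e^\pi$. Set

$$\mathcal H=\Big\{r^\pi+\kappa_n(\phi-\langle\pi,\phi\rangle)+\beta\sum_e\rho_eP_e^\pi v_e:\ \phi\in\Phi,\ v_e\in\mathcal S_e\Big\},\qquad\mathcal S=\{\max_ah:h\in\mathcal H\}.$$

Since $\Phi$ is convex and $P_e^\pi$ is positive, $\mathcal H$ is convex from below. So is $\mathcal S$, because the maximum is convex and monotone. Moreover, $\mathcal S\subset\mathcal V_{n+1}+\mathbb R$.

For every $\pi'\in\Pi$, (4.2) and the induction hypothesis give the first inequality in

$$\inf_{h\in\mathcal H}\langle\pi',h\rangle\le\langle\pi',r^\pi\rangle-\kappa_n\mathsf d(\pi,\pi')+\beta\sum_e\rho_e\bar W_n(\pi'P_e^\pi)\le G_n(\pi').\tag{4.5}$$

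The second holds because $|\langle\pi',r^\pi-r^{\pi'}\rangle|\le L_f\mathsf d(\pi,\pi')$, while the profiles $\pi'P_e^\pi$ and $\pi'P_e^{\pi'}$ are within $L_F\mathsf d(\pi,\pi')$. Both inequalities are equalities at $\pi'=\pi$.

The set $\Pi(\nu')$ is compact and convex, and the pairing is bilinear and continuous. By the minimax theorem [14], the maximum over $\Pi(\nu')$ commutes with the infimum over the convex hull of $\mathcal H$. Convexity from below lets us replace that hull by $\mathcal H$ on both sides. Therefore

$$\max_{\pi'\in\Pi(\nu')}\inf_{h\in\mathcal H}\langle\pi',h\rangle=\inf_{h\in\mathcal H}\max_{\pi'\in\Pi(\nu')}\langle\pi',h\rangle=\inf_{v\in\mathcal S}\langle\nu',v\rangle.$$

The last equality uses a Borel selection of maximizing actions. By (4.5), the left side is at most $\bar W_{n+1}(\nu')$. At $\nu'=\nu$, it is at least $G_n(\pi)=\bar W_{n+1}(\nu)$. This proves (4.4) at step $n+1$. ∎

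Let

$$R_n=\sup_\nu\ \mathbb E\sup_{v\in\mathcal V_n}\langle\delta_{\boldsymbol Y}-\nu,v\rangle,\qquad\boldsymbol Y\sim\nu^1\otimes\dots\otimes\nu^N.$$

In the recursion for $W_{n+1}$, given $\epsilon^0_1=e$, the coordinates of $\boldsymbol X_1$ are independent with profile $\pi P_e^\pi$. Lemma 4.2 thus gives

$$\mathbb E\bar W_n(\delta_{\boldsymbol X_1})\le\mathbb E\bar W_n(\pi P^\pi_{\epsilon^0_1})+R_n.$$

Since $\pi\in\Pi(\delta_{\boldsymbol x})$, induction yields $W_T(\boldsymbol x)-\bar W_T(\delta_{\boldsymbol x})\le\sum_{n<T}\beta^{T-n}R_n$. With Lemma B.1, we obtain for every integer $T\ge0$

$$V_N-\bar V_N\le C\beta^T+\sum_{n<T}\beta^{T-n}R_n.\tag{4.6}$$

We record one consequence:

$$\text{if }R_n\le CK_nr\text{ for all }n,\quad\text{then}\quad V_N-\bar V_N\le C'\omega(r).\tag{4.7}$$

Indeed, $K_n=2L_f\sum_{k<n}(2\beta L_F)^k$, so $\sum_{n<T}\beta^{T-n}K_n\le2L_f\sum_{t<T}\beta^tS_t$. Choose the first $T$ with $S_Tr\ge1$, or let $T\to\infty$ if there is none.

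#### 4.1.3 Entropy of the classes $\mathcal V_n$

Assumption 2.2 is in force in this subsection. For covering purposes, equip $\Pi$ with the pseudometric $\max_i\mathcal W(\pi^{[i]},\pi'^{[i]})$. Put $\Lambda_q=[\Pi]_q+[\Phi]_q$.

**Lemma 4.3.** *If $\theta_{ij}$ does not depend on $i$, then $\Lambda_D\le C$. For arbitrary marks and $q>D$, one has $\Lambda_q\le C(\log N)^{2/q}$.*

*Proof.* In the first case, $\pi\mapsto\pi^{[1]}$ preserves distances, and $\Phi$ is a 1-Lipschitz image of the convex set $\mathcal L$. Lemma A.3 gives the claim.

For arbitrary marks, apply Lemma A.4 to $\mathcal L$, with uniform weights and the maps $Q_i\phi(j,x,a)=\phi(\theta_{ij},x,a)$. This gives $[\Phi]_q\le C(\log N)^{1/q}$.

To cover $\Pi$, fix $\pi$ and $s\le1$, and set $k=\lceil s^{-D}\log N\rceil$. Draw $k$ independent points $(J_l,Y_l)$ from $\frac1N\sum_j\delta_j\otimes\pi^j$. For each $i$, the variable

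$$\mathcal W\Big(\pi^{[i]},\frac1k\sum_l\delta_{(\theta_{iJ_l},Y_l)}\Big)$$

has mean at most $M_k\le Ck^{-1/D}$, by Lemma A.3. Changing one sample changes it by at most $\Delta/k$. By the bounded differences inequality, its maximum over $i$ has mean at most $Ck^{-1/D}+C\sqrt{\log N/k}\le Cs$.

Choose a realization satisfying this bound, and round each $Y_l$ to a fixed $s$-net of $\mathcal X\times A$. The resulting list determines $\pi$ to within $Cs$, and there are at most $(CNs^{-D})^k$ lists. Hence

$$H(\Pi,Cs)\le k\log(CNs^{-D})\le C(\log N)^2s^{-q}.$$

Since $\Pi$ has diameter at most $\Delta$, the claim follows. ∎

Set $a_n=[\mathcal V_n]_q$, $p=q/(q+1)$ and $\mathcal A_n^\pi=\{\sum_e\rho_eP_e^\pi v_e:v_e\in\mathcal V_n\}$. We claim that

$$a_{n+1}^p\le2(K_{n+1}\Lambda_q)^p+\Big(\beta\sup_\pi[\mathcal A_n^\pi]_q\Big)^p.\tag{4.8}$$

Moving $\pi$ by $s$ moves the function in (4.3) by at most $\kappa_ns$. We may therefore cover $\Pi$ first, then $\Phi$, and then $\mathcal A_n^{\hat\pi}$ for each center $\hat\pi$ of the first cover. This gives

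$$H(\mathcal V_{n+1},s_1+s_2+s_3)\le\sum_{l=1}^3(b_l/s_l)^q,$$

where $b_1=\kappa_n[\Pi]_q$, $b_2=\kappa_n[\Phi]_q$ and $b_3=\beta\sup_\pi[\mathcal A_n^\pi]_q$. Taking $s_l$ proportional to $b_l^p$ yields $a_{n+1}^p\le\sum_lb_l^p$, which proves (4.8). Also, by Lemma A.2,

$$R_n\le Ca_nN^{-1/q}.\tag{4.9}$$

#### 4.1.4 End of the proof

The lower bounds on $\mathcal E_N$ in (b) and (c) follow from (a) and $M_N\le CN^{-1/D}$.

*Upper bound in (b).* Take $q=D+1$. Apply Lemma A.4 with $\mathcal F=\mathcal V_n$, $Q_e=P_e^\pi$ and $K=CK_{n+1}$. It gives

$$[\mathcal A_n^\pi]_q\le C\big(K_{n+1}+a_n(\log N)^{1/q}\big),$$

whatever the number of noise values. By (4.8) and Lemma 4.3,

$$a_{n+1}\le CK_{n+1}(\log N)^{2/q}+Ca_n(\log N)^{1/q}.$$

Since $a_0=0$ and $K_n\le C^n$, we get $a_n\le C^n(\log N)^{(n+1)/q}$. Now (4.6) and (4.9) give a constant $C_0\ge1$ such that, for all $T\ge0$,

$$V_N-\bar V_N\le C\beta^T+\Big(\frac{(C_0\log N)^T}{N}\Big)^{1/q}.$$

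Choose $T=\lfloor\log N/\log(C_0\beta^{-q}\log N)\rfloor$. The second term is then at most $\beta^T$, and (b) follows.

*Upper bound in (c).* Covering each $v_e$ separately gives $[\mathcal A_n^\pi]_q\le n_0^{1/q}a_n$. We have $K_{n+1}\ge\max(1,2\beta L_F)K_n$, and the hypothesis says that

$$\tau:=\frac{\beta n_0^{1/D}}{\max(1,2\beta L_F)}<1.$$

For $q\ge D$, induction in (4.8) gives $a_n^p\le2(K_n\Lambda_q)^p/(1-\tau^p)$. By (4.9) and (4.7),

$$V_N-\bar V_N\le C\omega(\Lambda_qN^{-1/q}).$$

Now apply Lemma 4.3. For arbitrary marks, use an exponent strictly between $D$ and the prescribed $q$ to absorb the logarithm.

*Proof of (d).* First suppose $F_i=F(i/N,\cdot)$ and $f_i=f(i/N,\cdot)$. Both discrepancies (2.1) are then at most $C/N$. Let $K'_n$ be the best uniform Lipschitz constant of the members of $\mathcal V_n$ in the variable $i/N$. Since $\pi^{[i]}$ does not depend on $i$, (4.3) gives

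$$K'_{n+1}\le L_f+\kappa_n+\beta(K'_n+L_FK_n)=K_{n+1}+\beta K'_n.$$

Thus $K_n'\le K_n/(1-\beta)$. By Kantorovich duality and Lemma A.1, $R_n\le CK_nM_N(I\times\mathcal X)$.

Any measure on $N$ points is at distance at least $1/(4N)$ from the uniform law on $I$. So $M_N$ and $M_N(I\times\mathcal X)$ are both at least $1/(4N)$. By (4.7), Lemma 4.1 and (a), both inequalities of (d) hold for this model without the term $\delta_N$.

For general $F_i,f_i$, run the given $N$-agent system and the preceding one with the same controls and noises. Their mean distance $\eta_t$ satisfies

$$\eta_{t+1}\le2L_F\eta_t+\epsilon_N^F+C/N,$$

and their expected average rewards differ by at most $2L_f\eta_t+\epsilon_N^f+C/N$. Only the measures $\mu_N^\lambda[\boldsymbol x,\boldsymbol a]$ enter these bounds. By (4.1), the two values differ by at most $C(\delta_N+\omega(1/N))$. ∎

### 4.2 Proof of Theorem 3.3

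The agents are rewarded for agreeing. A planner who sees every state can use the common noise to merge groups of $n$ states at each step. In the mean field model, two agents with the same label and different states rarely merge.

**Step 1: the model.** Put

$$b=\lceil\log N\rceil,\qquad n=\Big\lfloor\frac{\log N}{(\log\log N)^3}\Big\rfloor,\qquad T=\Big\lceil\frac{\log N}{\log n}\Big\rceil.$$

For large $N$, we have $2\le T\le b$ and $N\le n^T$. Identify the agents with distinct words $i=(i_1,\dots,i_T)\in[n]^T$.

An *instruction* is a pair $\sigma=(k,z)\in[T]\times\{0,\dots,b\}^n$. Number the $J=T(b+1)^n$ instructions from $0$ to $J-1$. Set $\delta=1/(2bJT)$ and $\chi=1-1/T$.

The common noise is a uniformly random function $g$ from instructions to $\{0,\dots,b-1\}$, drawn afresh at each step. The idiosyncratic noise is an independent pair $(\upsilon,B)$, with $\upsilon$ uniform on $[0,1)$ and $B$ a fair bit. Action $a$ selects the instruction $\sigma=(k,z)$ with number $\lfloor(J-1)a+\upsilon\rfloor$. For $x=(c,y)$, define

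$$F_i=\Big(\chi c,\ \operatorname{clip}\big[y+\delta\big(g(\sigma)-z_{i_k}+T(c-\chi)_+B\big)\big]\Big),\qquad f_i=-\tfrac12(\chi^T-c)_+\,|y-\bar y(m)|.$$

Here $\operatorname{clip}$ is the projection onto $[-1,1]$, and $\bar y(m)$ is the mean of the $y$-coordinate under $m$. Take $(F,f)=(\bar F,\bar f)$, so that $\delta_N=0$.

The reward satisfies Assumption 2.1 with $L_f=1$. Actions $a,a'$ select different instructions with probability at most $J|a-a'|$. For each $g$, the expected distance between the next states is therefore at most

$$(\chi+\delta T)|c-c'|+|y-y'|+2b\delta J|a-a'|.$$

Since $\delta T\le1/T$ and $2b\delta J\le1$, we may take $L_F=1$.

Start every agent at $(1,0)$. Then $c_t=\chi^t$, so the rewards vanish for $t\le T$. The coefficient of $B$ is $1$ in the first transition and $0$ afterwards. Each increment of $y$ is at most $b\delta$ in absolute value, and $(T+1)b\delta\le1$. Under any control, there is thus no clipping up to time $T+1$, and $y_t\in\delta\mathbb Z$ during that period.

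**Step 2: the $N$-agent value is zero.** The planner can select instruction number $j$ with certainty by playing $j/(J-1)$. At time $0$, all agents select $(1,0)$. Then $y_1^i\in\delta\{0,\dots,b\}$.

Let $1\le t\le T$. Suppose that $y_t^i$ lies in $\delta\{0,\dots,b\}$ and depends on $i$ only through $(i_t,\dots,i_T)$. This holds at $t=1$. Agent $i$ selects $(t,z)$, where $\delta z_l$ is the common $y$-coordinate of the agents whose words end in $(l,i_{t+1},\dots,i_T)$. If there are no such agents, set $z_l=0$.

Then $\delta z_{i_t}=y_t^i$, so $y_{t+1}^i=\delta g(t,z)$. This lies in $\delta\{0,\dots,b\}$ and depends only on $(i_{t+1},\dots,i_T)$.

At time $T+1$ all agents have the same state. They remain together by selecting $(1,0)$ forever. Every reward is zero, and rewards are never positive, so $V_N=0$.

**Step 3: the mean field value is negative.** Fix a mean field control. Let $y,y'$ be two copies of the second state coordinate that share $U$ and the common noise, but have independent randomizations and idiosyncratic noises. Conditioning on everything except one initial bit shows that $\mathbb P(y_1\ne y_1')\ge1/2$.

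Let $1\le t\le T$ and suppose $y_t\ne y'_t$. The two selected instructions and the current states are independent of the next function $g$.

- If the instructions coincide, both copies receive the same increment, because they have the same label. They remain different.
- If the instructions differ, their images under $g$ are independent and uniform. The copies then meet with probability at most $1/b$.

Consequently,

$$\mathbb P(y_{T+1}\ne y'_{T+1})\ge\tfrac12(1-1/b)^T\ge\tfrac18.$$

Both copies have the same conditional mean $\bar y_{T+1}$ given the common noise. Hence

$$\mathbb E|y_{T+1}-\bar y_{T+1}|\ge\tfrac12\mathbb E|y_{T+1}-y'_{T+1}|\ge\delta/16.$$

Also $\chi^T-\chi^{T+1}\ge1/(4T)$. Keeping only the reward at time $T+1$, and taking the supremum over controls, we find

$$\mathcal E_N\ge\frac{\beta^{T+1}\delta}{128\,T}.$$

Finally, $T=(1+o(1))\log N/\log\log N$, whereas

$$\log(T/\delta)=O(n\log b)=O\big(\log N/(\log\log N)^2\big)=o(T).$$

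This proves the theorem. ∎

### 4.3 Proof of Theorem 3.5

Lemma 4.1 gives $|V_N^{\boldsymbol\alpha^N}-\hat V^\alpha|\le C(\omega(M_N)+\delta_N)$ for every $\alpha$. Every decentralized control has the same gain as some $\boldsymbol\alpha^N$: define $\alpha$ by using the policy of agent $i$ on $\{U\in I_i\}$. The first two assertions follow.

In the models of Theorem 3.3, $\delta_N=0$ and $\omega(M_N)$ is at most a constant times a negative power of $N$. It is negligible compared with the lower bound on $\mathcal E_N$, which gives the last assertion. ∎

## A Some technical results

Lemmas A.1–A.3 are standard in substance. They follow Le Cam's Poissonization idea, Dudley's chaining [5] and the counting method of Kolmogorov and Tikhomirov [8], respectively.

**Lemma A.1.** *Let $Y_1,\dots,Y_N$ be independent in a compact metric space $\mathcal Y$, with laws $\nu_j$ and average law $\bar\nu$. Then*
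$$\mathbb E\mathcal W\Big(\frac1N\sum_j\delta_{Y_j},\bar\nu\Big)\le4M_N(\mathcal Y).$$

*Proof.* Let $\|\cdot\|$ be the Kantorovich norm. Independently of the $Y_j$, draw $J_1,\dots,J_N$ i.i.d. uniform in $[N]$. Given these, draw independent $Y_k'\sim\nu_{J_k}$. The $Y'_k$ are i.i.d. with law $\bar\nu$. Each $j$ belongs to $S=\{J_1,\dots,J_N\}$ with the same probability, which is at least $1/2$. Jensen's inequality gives

$$\tfrac12\mathbb E\Big\|\sum_j(\delta_{Y_j}-\nu_j)\Big\|\le\mathbb E\Big\|\sum_{j\in S}(\delta_{Y_j}-\nu_j)\Big\|\le\mathbb E\Big\|\sum_k(\delta_{Y_k'}-\nu_{J_k})\Big\|\le2\,\mathbb E\Big\|\sum_k(\delta_{Y_k'}-\bar\nu)\Big\|.$$

The first step averages over $S$. The second adds conditionally independent centered terms for the repeated indices. In the third, the sum on the left is the sum on the right minus its conditional mean given $(J_k)$. ∎

We use the following decomposition twice. Let $\mathcal F$ be a subset of a normed space with $[\mathcal F]_q\le a$. Let $s>0$ and $s_j=2^js$. Choose minimal $s_j$-nets for $j\ge0$, stopping at the first index $j_*$ for which the net is a single point $v_*$. Differences of nearest points in successive nets give maps $\partial_j$ such that

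$$\Big\|v-v_*-\sum_{j<j_*}\partial_j(v)\Big\|\le s,\qquad\|\partial_j(v)\|\le3s_j,\qquad\log|\partial_j(\mathcal F)|\le2(a/s_j)^q.\tag{A.1}$$

**Lemma A.2.** *Let $q>2$ and $k\ge1$, and let $Y_1,\dots,Y_k$ be independent. For a class $\mathcal F$ of bounded measurable functions,*
$$\mathbb E\sup_{v\in\mathcal F}\frac1k\sum_{i=1}^k\big(v(i,Y_i)-\mathbb Ev(i,Y_i)\big)\le C_q[\mathcal F]_q\,k^{-1/q}.$$

*Proof.* Use (A.1) with $s=ak^{-1/q}$. Hoeffding's maximal inequality bounds the left side by

$$2s+Ck^{-1/2}\sum_js_j(a/s_j)^{q/2}=2s+Cs\sum_j2^{j(1-q/2)}\le C_qs.\qquad∎$$

**Lemma A.3.** *Under Assumption 2.2, $[\mathcal L]_D+[\mathcal P(\mathcal Z)]_D\le C$ and $M_k\le Ck^{-1/D}$. Also $[\mathcal L]_q\le C$ for $q\ge D$.*

*Proof.* Both sets are bounded, so it suffices to consider scales $s=2^{-J}\le1$. For $0\le j\le J$, choose $2^{-j}$-nets $\mathcal Z_j$ with $|\mathcal Z_j|\le C2^{jD}$.

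For $\phi\in\mathcal L$, record $\lfloor\phi/s\rfloor$ successively on $\mathcal Z_0,\dots,\mathcal Z_J$. Given the earlier records, each entry at level $j$ has at most $C2^{J-j}$ possible values. The logarithm of the number of records is thus at most

$$C\sum_{j\le J}2^{jD}(J-j+1)\le Cs^{-D}.\tag{A.2}$$

Two functions with the same record are within $3s$.

For measures, let $p_J(z)$ be a nearest point to $z$ in $\mathcal Z_J$. For $j<J$, let $p_j(z)$ be a nearest point to $p_{j+1}(z)$ in $\mathcal Z_j$, with ties broken in a fixed order. Telescoping a test function along these maps gives

$$\mathcal W(m,m')\le2s+C\sum_{j\le J}2^{-j}\|p_j\sharp m-p_j\sharp m'\|_{\ell^1}.$$

Record $p_j\sharp m$ to $\ell^1$-accuracy $4^{j-J}$. By the volume bound, this requires at most $(3\cdot4^{J-j})^{|\mathcal Z_j|}$ possibilities. The records determine $m$ to within $Cs$, and their number again satisfies (A.2).

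The bound on $M_k$ follows from Lemma A.2 applied to $\mathcal L$. The last assertion holds because $\mathcal L$ is bounded. ∎

**Lemma A.4 (Entropy of averages).** *Let Assumption 2.2 hold and let $q>D$. Let $\mathcal F$ be a subset of a normed space, with $[\mathcal F]_q\le a$. Let $(Q_e)$ be finitely many linear contractions from that space to $C([N]\times\mathcal X\times A)$, and let $(\rho_e)$ be probability weights. Suppose that, for some $K>0$, every $Q_ev$ with $v\in\mathcal F$ is $K$-Lipschitz in $(x,a)$ and bounded by $K\Delta$. Then $\mathcal A=\{\sum_e\rho_eQ_ev_e:v_e\in\mathcal F\}$ satisfies*
$$[\mathcal A]_q\le C\big(K+a(\log N)^{1/q}\big),$$
*where $C$ does not depend on the number of indices $e$.*

*Proof.* If $s\le KN^{-1/(q-D)}$, cover the $N$ components separately using Lemma A.3. This gives

$$H(\mathcal A,s)\le CN(K/s)^D\le C(K/s)^q.$$

If $s>2a$, then $H(\mathcal F,s)\le2^{-q}<\log2$. So $\mathcal F$ is covered by one $s$-ball, and so is $\mathcal A$.

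For the remaining $s$, let $\mathcal G$ be the product of $[N]$ with a minimal $\min(1,s/K)$-net of $\mathcal X\times A$. Then $\log(2|\mathcal G|)\le C\log N$. Writing $\|\cdot\|_{\mathcal G}$ for the maximum norm on $\mathcal G$, we have

$$\|g-g'\|_\infty\le\|g-g'\|_{\mathcal G}+2s,\qquad g,g'\in\mathcal A.\tag{A.3}$$

Use (A.1), and put $k_j=\lceil2^{j(q+2)/2}\log N\rceil$. Draw independent indices $e_{jl}\sim\rho$ for $j<j_*$ and $l\le k_j$. For each $g\in\mathcal A$, fix a representation $g=\sum_e\rho_eQ_ev_e$ and define

$$\hat g=\sum_e\rho_eQ_ev_*+\sum_{j<j_*}\frac1{k_j}\sum_{l\le k_j}Q_{e_{jl}}\partial_j(v_{e_{jl}}).$$

The mean of $\hat g$ is within $s$ of $g$. Hoeffding's maximal inequality on $\mathcal G$, applied at each level, gives

$$\mathbb E\|g-\hat g\|_{\mathcal G}\le s+C\sum_js_j\sqrt{\frac{\log N}{k_j}}\le s+Cs\sum_j2^{-j(q-2)/4}\le C_1s.$$

Thus each $g$ satisfies $\|g-\hat g\|_{\mathcal G}\le2C_1s$ with probability at least $1/2$. For a fixed draw of the indices, the logarithm of the number of possible functions $\hat g$ is at most

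$$\sum_j2k_j(a/s_j)^q\le C(a/s)^q\log N\sum_j2^{-j(q-2)/2}\le C(a/s)^q\log N.$$

Let $\mathcal B\subset\mathcal A$ be finite, with mutual distances greater than $(4C_1+2)s$. Some draw approximates at least half of its members to within $2C_1s$ on $\mathcal G$. By (A.3), these members have distinct approximations. Since $s\le2a$,

$$\log|\mathcal B|\le\log2+C(a/s)^q\log N\le C'(a/s)^q\log N.$$

A maximal such set is a $(4C_1+2)s$-net. The three ranges of $s$ together give the lemma. ∎

## B Finite-horizon Bellman equations

In this appendix Assumption 2.1 holds and the common noise is arbitrary.

**Lemma B.1.** *The functions $W_n$ and $\bar W_n$ are $K_n$-Lipschitz for the averaged distances, and the maxima defining them are attained. Moreover,*
$$V_N(\boldsymbol x)\le W_T(\boldsymbol x)+\frac{L_f\beta^T}{1-\beta},\qquad\bar V_N(\boldsymbol x)\ge\bar W_T(\delta_{\boldsymbol x})-\frac{L_f\beta^T}{1-\beta}.$$

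*Proof.* Suppose $\bar W_n$ is $K_n$-Lipschitz. Let $\varrho=\frac1N\sum_i\mathcal W(\pi^i,\pi'^i)$, so that $\mathcal W(\pi^{[i]},\pi'^{[i]})\le\varrho$ for each $i$. The rewards at $\pi$ and $\pi'$ differ by at most $2L_f\varrho$, and the next profiles by at most $2L_F\varrho$. Hence $G_n$ is $K_{n+1}$-Lipschitz and attains its maximum on the compact set $\Pi(\nu)$.

Given $\pi\in\Pi(\nu)$, move the states along optimal couplings of $\nu^i$ and $\nu'^i$ while keeping the actions. This produces $\pi'\in\Pi(\nu')$ with $\varrho\le\frac1N\sum_i\mathcal W(\nu^i,\nu'^i)$. So $\bar W_{n+1}$ is $K_{n+1}$-Lipschitz. For $W_{n+1}$, apply the same estimates with a common action vector.

By successive conditioning, the first $T$ discounted rewards of any $N$-agent control have expected sum at most $W_T(\boldsymbol x)$. The remaining rewards contribute at most $L_f\beta^T/(1-\beta)$. This proves the first inequality.

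For the second, we use three standard facts about Borel spaces.

- A continuous function on a closed subset of a product of compact metric spaces admits a Borel selection of its sectionwise maximizers [3, Chapter 7].
- Borel kernels can be disintegrated measurably in their parameter [3, Chapter 7].
- Every Borel kernel can be simulated by a Borel function of its parameter and a uniform variable [7, Lemma 3.22].

They provide Borel maximizers $\pi_n(\nu)$ of $G_n$ on $\Pi(\nu)$, and Borel maps $\mathfrak a_n(\nu,i,x,z)$ that simulate the action given the state under $\pi_n(\nu)^i$.

Extract i.i.d. uniform variables $Z_t$ from $Z$. In the step model, let $\nu_t^i$ be the law of $X_t$ given the common noise and $\{U\in I_i\}$. For $t<T$, use the control $\alpha_t=\mathfrak a_{T-1-t}(\nu_t,\iota(U),X_t,Z_t)$. With $\pi=\pi_{T-1-t}(\nu_t)$, the conditional mean reward is $\langle\pi,r^\pi\rangle$, and $\nu_{t+1}=\pi P^\pi_{\epsilon^0_{t+1}}$. The first $T$ discounted rewards therefore have expected sum $\bar W_T(\delta_{\boldsymbol x})$. Continuing with any constant action proves the second inequality. ∎

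**Lemma B.2.** *For every $T$, the functions $W_T$ and $\bar W_T$ are simultaneously uniform limits of the corresponding functions for the same coefficients and finitely valued common noises.*

*Proof.* For $e\in E^0$, consider the transition map

$$(i,x,a,m)\mapsto\operatorname{Law}F_i(x,a,m,\epsilon_1,e).$$

These maps are uniformly Lipschitz in $(x,a,m)$, with compact domain and target. By the Arzelà–Ascoli theorem, they form a totally bounded family. The uniform distance to a fixed member is a supremum over a countable dense set, so it is measurable in $e$.

For each $\eta>0$, there is thus a measurable map $\psi:E^0\to E^0$ of finite range that changes every transition law by at most $\eta$ in $\mathcal W$. Replace $\epsilon_t^0$ by $\psi(\epsilon_t^0)$. By Lemma B.1 and induction, this changes $W_T$ and $\bar W_T$ by at most $\eta\sum_{n<T}\beta^{T-n}K_n$. Let $\eta\to0$. ∎
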